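# Sharp Tracking Order of the Saddle Point Mirror Descent Algorithm under Hölder Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle point mirror descent approximates a projected dynamical system in the Hessian metric of its mirror maps. We determine the worst-case distance between the two on a bounded time interval. The objective is convex-concave with a $\beta$-Hölder gradient near the constraint set, where $\beta=0$ means bounded subgradients. The mirror maps are strongly convex with Lipschitz Hessians, and the steps are nonincreasing and comparable to $h$. With exact gradients the distance is $O(h^\theta)$, where

$$
\theta=\frac1{2-2\beta}\ \ \Big(\beta\le\tfrac13\Big),\qquad \theta=\frac{1+\beta}{2-\beta+\beta^2}\ \ \Big(\tfrac13\le\beta\le\tfrac12\Big),\qquad \theta=\frac{2+2\beta}{3+\beta}\ \ \Big(\beta\ge\tfrac12\Big).
$$

The constant is independent of the dimension and of the constraint sets. The order is attained by Euclidean examples that depend on $h$ and have at most four variables per player. If the projection is never active, the middle formula is the sharp order on all of $[1/3,1]$. Bounded unbiased gradient noise of variance $\nu^2$ adds $\nu\sqrt h$ to the root mean square error.

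## I. Introduction

A saddle point problem asks for a point at which a function is minimal in one group of variables and maximal in another. Zero-sum games, Lagrangian duality and robust learning all lead to such problems. The algorithms run in discrete time, but they are often studied through a limiting differential inclusion or projected dynamical system [2], [3]. To draw conclusions about finitely many iterations, one must know how closely the iterates follow that system.

Paul, Mahindrakar and Kalaimani [1] identified the limiting system of the Stochastic Saddle Point Mirror Descent (SSPMD) algorithm. It is a projected differential inclusion in the Hessian metric. They show that a mirror step agrees with it to first order [1, Theorem 3], and that the tracking error over a time window tends to zero [1, Proposition 3]. They give no rate, and leave finite-time analysis to future work. The correspondence has since been extended to Markov noise [4]. Here we ask how far the tracking statement can be improved.

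Two orders are classical in the Euclidean setting. Euler schemes for monotone or one-sided Lipschitz inclusions have order $1/2$ [5], [6]. Implicit steps for a subdifferential have order one [7]–[9], as do projected steps for a Lipschitz field [10]. For a $\beta$-Hölder monotone field, Gronwall's inequality gives order $\beta$. We know of no sharp result between these endpoints. It is also natural to hope for a gain in fixed dimension. The instability examples of [11] use a dimension that grows with the number of steps, and fixing the dimension does improve the last iterate of the subgradient method [12].

The exact answer has three regimes. To leading order, the squared error is $h$ times the integral of the gradient along the trajectory against the velocity of the error. Monotonicity makes that gradient more regular in time than Hölder continuity suggests. The order is then decided by how fast the error vector can turn. For $\beta\le1/2$ the coupling between the players turns it fastest, and for $\beta>1/2$ the boundary of the constraint set does.

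The contributions are as follows, all under the assumptions of Section III.

1. We prove a gain of time regularity for the gradient along the projected dynamical system (Proposition 1).
2. We prove the tracking order $\theta$ for exact gradients and arbitrary compact convex constraint sets (Theorem 1). It exceeds $\max\{1/2,\beta\}$ whenever $0<\beta<1$. Corollary 2 treats bounded stochastic gradients.
3. We construct matching worst-case examples in fixed dimension, with and without active constraints (Theorem 2). Thus projection lowers the order exactly when $1/2<\beta<1$.

## II. Notation and Math Preliminary

### A. Notation

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm of a function of time. The normal cone of a convex set $\mathcal Z$ is $\mathcal N_{\mathcal Z}$. For a field $g$ of positive definite matrices, $|v|_y^2=v^\top g(y)v$. For a function $f$ of time, put

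$$
\Delta_af=f(\cdot+a)-f,\qquad S_\tau f=\frac1\tau\int_0^\tau f(\cdot+a)\,da .
$$

The constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on the numbers $\beta$ and $M$ of Section III.

### B. Math Preliminaries

If $L$ is convex-concave, then $F=\partial_xL\times(-\partial_\gamma^+L)$ is a monotone operator [13].

Let $g$ be Lipschitz and let $y_1,y_2$ be curves of bounded speed. The product rule gives, almost everywhere,

$$
\tfrac12\tfrac{d}{dt}|y_1-y_2|^2_{y_2}\le\langle g(y_1)\dot y_1-g(y_2)\dot y_2,\;y_1-y_2\rangle+C|y_1-y_2|^2. \tag{1}
$$

If $f$ is bounded and $e$ is Lipschitz with $e(0)=0$, integration by parts gives

$$
\int_0^t\langle f,\dot e\rangle=\int_0^t\langle f-S_\tau f,\dot e\rangle+\langle S_\tau f(t),e(t)\rangle-\frac1\tau\int_0^t\langle\Delta_\tau f,e\rangle. \tag{2}
$$

Finally, suppose a function on a convex set has gradient bounded by $m_1$ and Hessian bounded by $m_2$. Then the $\beta$-Hölder constant of its gradient is at most

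$$
2m_1^{1-\beta}m_2^{\beta}. \tag{3}
$$

## III. Problem Statement

Consider $\min_{x\in\mathcal X}\max_{\gamma\in\mathcal Y}L(x,\gamma)$, where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex. Write $z=(x,\gamma)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. For mirror maps $R_x,R_\gamma$, put $R(z)=R_x(x)+R_\gamma(\gamma)$ and $g=\nabla^2R$. The projected dynamical system of [1] is

$$
g(z)\dot z+\phi+\eta=0,\qquad \phi\in F(z),\quad\eta\in\mathcal N_{\mathcal Z}(z),\quad z(0)=z_0 . \tag{4}
$$

With exact gradients, the mirror descent step is characterized by

$$
\nabla R(z_{k+1})-\nabla R(z_k)=-\alpha_k(F_k+\eta_k),\qquad F_k\in F(z_k),\quad\eta_k\in\mathcal N_{\mathcal Z}(z_{k+1}). \tag{5}
$$

Fix $\beta\in[0,1]$ and $M\ge1$.

**Assumption 1.** On the product of the open unit neighborhoods of $\mathcal X$ and $\mathcal Y$, the function $L$ is convex-concave and $|F|\le M$. If $\beta>0$, then $L$ is differentiable there and $|F(z)-F(z')|\le M|z-z'|^\beta$.

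**Assumption 2.** On $\mathcal Z$, the field $g$ is $M$-Lipschitz and $M^{-1}I\preceq g\preceq MI$.

**Assumption 3.** The steps satisfy $1\ge h=\alpha_0\ge\dots\ge\alpha_{N-1}\ge h/M$, and $T=\sum_{k<N}\alpha_k\le M$.

The cases $\beta=0$ and $\beta=1$ correspond to Assumptions 3 and 8 of [1], and our Assumption 2 to its Assumption 7. The steps $k^{-q}$, $1/2<q\le1$, satisfy our Assumption 3 uniformly on time windows of fixed length.

A solution of (4) exists by [1, Lemma 3]. Since $t'\mapsto\langle\eta(t),z(t')\rangle$ is maximal at $t'=t$, we have $\langle\eta,\dot z\rangle=0$ almost everywhere. Hence $\dot z$ and $\eta$ are $O(1)$. The solution is unique by (1) and Gronwall's inequality.

Let $\hat z$ be the piecewise linear curve that takes the value $z_k$ at $t_k=\sum_{j<k}\alpha_j$. The *tracking error* is

$$
\mathcal E=\max_{0\le t\le T}|\hat z(t)-z(t)| .
$$

We call the projection *inactive* if $\eta$ and all the $\eta_k$ vanish. Define

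$$
s=\min\Big\{\frac\beta{1-\beta},\frac{2\beta}{1+\beta}\Big\},\quad b=\min\{\beta,\tfrac12\},\quad
\theta=\frac1{1+(1-s)(1-b)},\quad\theta^\circ=\frac1{1+(1-s)(1-\beta)},
$$

with $s=1$ when $\beta=1$. This $\theta$ is the exponent in the abstract. We will use the elementary inequalities

$$
s\le\tfrac32\beta,\qquad s(1-b)\le b,\qquad 2-1/\theta\le2-1/\theta^\circ\le\min\{1,2\beta\}. \tag{6}
$$

Section IV studies the continuous-time system alone. Section V compares it with the algorithm.

## IV. Regularity of the Projected Dynamical System in Non-Euclidean Domain

In this section $\beta>0$. Extend $z$ and $\phi=F(z)$ continuously by constants outside $[0,T]$, and extend $\eta$ by zero. Put

$$
\Omega(\tau)=\sup_{|a|\le\tau}\|\Delta_a\phi\| .
$$

Hölder continuity gives $\Omega(\tau)\lesssim\tau^\beta$ for $\tau\le2$. We will improve this exponent to $s$.

### A. Dissipation and Velocity

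We begin by comparing the trajectory with its own time shifts.

**Lemma 1.** *For $|a|\le2$, the functions $\langle\Delta_a\phi,\Delta_az\rangle$ and $-\langle\eta,\Delta_az\rangle$ are nonnegative, and their integrals over $\mathbb R$ are $O(a^2)$. Moreover, $|\dot z|_z^2$ agrees almost everywhere with a function of total variation $O(1)$.*

*Proof.* On the interval where both $t$ and $t+a$ lie in $[0,T]$, (1) and (4) give

$$
\tfrac12\tfrac d{dt}|\Delta_az|_z^2+\langle\Delta_a\phi,\Delta_az\rangle+\langle\eta(\cdot+a),\Delta_az\rangle+\langle-\eta,\Delta_az\rangle\le C|\Delta_az|^2 .
$$

The three inner products are nonnegative on all of $\mathbb R$, and $|\Delta_az|\lesssim|a|$. Integration gives the bound on this interval. Elsewhere, $\Delta_az$ vanishes off a set of measure at most $2|a|$, which contributes $O(a^2)$.

The same inequality shows that $\exp(-Ct)|\Delta_az|^2_z$ is nonincreasing on $[0,T-a]$ for $a>0$. Divide by $a^2$ and let $a\downarrow0$ to obtain the last assertion. ∎

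The next lemma shows that the velocity inherits up to half a derivative from $\phi$. Half-derivative estimates for evolution inequalities go back to Savaré [8].

**Lemma 2.** *For $0<\tau\le1$, each of*

$$
\|\dot z-S_\tau\dot z\|,\qquad\|\eta-S_\tau\eta\|,\qquad\tau^{-1}\|z(\cdot+\tau)+z(\cdot-\tau)-2z\|
$$

*is $O(\Omega(\tau)+\sqrt\tau)$.*

*Proof.* The bounded function $g(z)\dot z+\phi+\eta$ vanishes on $[0,T]$ and is constant on each remaining half-line. Taking its increments gives, for $0<a\le\tau$,

$$
\|g(z)\Delta_a\dot z+\Delta_a\eta\|^2\lesssim\Omega(\tau)^2+\tau .
$$

Expand the square in the equivalent norm defined by $g(z)^{-1}$. The cross term is $2\int\langle\Delta_a\eta,\Delta_a\dot z\rangle$. Since $\langle\eta,\dot z\rangle=0$, Lemma 1 gives

$$
\frac1\tau\int_0^\tau\!\!\int_{\mathbb R}\langle\Delta_a\eta,\Delta_a\dot z\rangle\,dt\,da
=-\frac1\tau\int_{\mathbb R}\langle\eta,\Delta_\tau z-\Delta_{-\tau}z\rangle\,dt=O(\tau).
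$$

Consequently,

$$
\frac1\tau\int_0^\tau\big(\|\Delta_a\dot z\|^2+\|\Delta_a\eta\|^2\big)\,da\lesssim\Omega(\tau)^2+\tau .
$$

The three bounds follow from the Minkowski and Cauchy–Schwarz inequalities. For the third, write the second difference as $\int_0^\tau(\Delta_a\dot z-\Delta_{-a}\dot z)\,da$. ∎

### B. Regularity of the Gradient

A monotone field is nearly affine on a segment along which it dissipates little. The computation below is the one behind the transportation formula of [14].

**Lemma 3.** *For $y_1,y_2\in\mathcal Z$ with midpoint $y$,*

$$
|F(y_1)+F(y_2)-2F(y)|\lesssim\langle F(y_2)-F(y_1),y_2-y_1\rangle^{\beta/(1+\beta)} .
$$

*Proof.* Call the vector on the left $D$ and the inner product on the right $d$. For $|v|\le1/2$, add the monotonicity inequalities for the pairs $(y+v,y_1)$ and $(y+v,y_2)$. This gives

$$
\langle2F(y+v)-F(y_1)-F(y_2),v\rangle+d/2\ge0,
$$

so $\langle D,v\rangle\le d/2+2M|v|^{1+\beta}$. Take $v$ in the direction of $D$ with $|v|=d^{1/(1+\beta)}$, or let $|v|\downarrow0$ if $d=0$. If this length exceeds $1/2$, use $|D|\le4M$ instead. ∎

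**Proposition 1.** *Under Assumptions 1 and 2 with $\beta>0$ and $T\le M$, we have $\Omega(\tau)\lesssim\tau^s$ for $0<\tau\le1$.*

*Proof.* The case $\beta=1$ is immediate, so let $\beta<1$ and $0<a\le\tau$. Apply Lemma 3 to the points $z(t\pm a)$, and use Hölder continuity to replace their midpoint by $z(t)$. All functions involved are supported in an interval of length $O(1)$. Jensen's inequality and Lemmas 1 and 2 therefore give

$$
\|\phi(\cdot+a)+\phi(\cdot-a)-2\phi\|\lesssim\tau^{2\beta/(1+\beta)}+\big(\tau\Omega(\tau)+\tau^{3/2}\big)^\beta .
$$

We pass to first differences as in Marchaud's inequality [15]. The identity $2\Delta_a=\Delta_{2a}-\Delta_a^2$ and (6) yield

$$
\Omega(\tau)\le\tfrac12\Omega(2\tau)+C\tau^s+C(\tau\Omega(\tau))^\beta .
$$

By Young's inequality, the last term is at most $\varepsilon\Omega(\tau)+C_\varepsilon\tau^{\beta/(1-\beta)}$. Since $s<1$, a small $\varepsilon$ gives $\Omega(\tau)\le\mu\,\Omega(2\tau)+C\tau^s$ with $2^s\mu<1$. Iterate until the argument lies in $(1,2]$, where $\Omega\lesssim1$. ∎

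## V. Tracking Error of the SSPMD Algorithm

### A. Upper Bound with Exact Gradients

On $[t_k,t_{k+1})$ put

$$
u=\frac{z_{k+1}-z_k}{\alpha_k},\qquad\hat\phi=F_k,\qquad\hat\eta=\eta_k,\qquad z^+=z_{k+1},\qquad w=t-t_k .
$$

Then $\langle\hat\eta,u\rangle\ge0$. Pairing (5) with $u$ shows that $u$, and hence $\hat\eta$, is $O(1)$. Assumption 2 then gives

$$
g(\hat z)u+\hat\phi+\hat\eta=O(h). \tag{7}
$$

**Theorem 1.** *Under Assumptions 1–3, the iterates (5) satisfy $\mathcal E\le Ch^\theta$. If the projection is inactive, then $\mathcal E\le Ch^{\theta^\circ}$. The constant depends only on $\beta$ and $M$.*

*Proof.* **Step 1: the energy inequality.** For $a\ge0$, put $e_a=\hat z-z(\cdot+a)$, $e=e_0$, and

$$
q_a=\langle\hat\eta,\;z^+-z(\cdot+a)\rangle+\langle\eta(\cdot+a),\;z(\cdot+a)-\hat z\rangle .
$$

Both terms of $q_a$ are nonnegative. We have $\hat z=z_k+wu=z^+-(\alpha_k-w)u$. Thus (1), (4), (7) and monotonicity give, on $[0,T-a]$,

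$$
\tfrac12\tfrac d{dt}|e_a|^2_{z(\cdot+a)}+q_a\le-w\langle\hat\phi-\phi(\cdot+a),u\rangle+h\langle\hat\eta,u\rangle+C(|e_a|^2+h^2). \tag{8}
$$

For $a=0$ the right side is $O(h+|e|^2)$, so $\mathcal E\lesssim\sqrt h$. This settles $\beta=0$. It also allows us to assume that $h$ is small and that $\sigma:=\mathcal E$ satisfies $h\le\sigma\le1$.

Let $\beta>0$ and $\delta=\hat\phi-\phi$. On $[0,T]$,

$$
|\delta|\lesssim\sigma^\beta,\qquad g(z)\dot e+\delta+\hat\eta-\eta=O(\sigma). \tag{9}
$$

Define

$$
P=\sup_{t\le T}\Big|\int_0^tw\langle\delta,u\rangle\Big|,\qquad
V=\int_0^T\big(|\dot e|^2+\langle\hat\eta,u\rangle\big),\qquad
Q=\int_0^T(q_0+q_\sigma),\qquad K=\sigma^{2b}+\frac Q\sigma .
$$

Note that $\sigma+\sigma^{2\beta}\le2K$. By (8) and Gronwall's inequality,

$$
\sigma^2\lesssim P+hV+h^2. \tag{10}
$$

**Step 2: the normal forces.** Lemma 2 and $\Omega(\sigma)\lesssim\sigma^\beta$ give

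$$
\|\dot z-S_\sigma\dot z\|+\|\eta-S_\sigma\eta\|\lesssim\sigma^b. \tag{11}
$$

Since $\langle\eta,\dot z\rangle=0$ and $S_\sigma\dot z=\Delta_\sigma z/\sigma$,

$$
\langle\hat\eta,\dot z\rangle=\langle\hat\eta-\eta,\;\dot z-S_\sigma\dot z\rangle+\sigma^{-1}\langle\hat\eta-\eta,\Delta_\sigma z\rangle .
$$

Here $|\langle\hat\eta,\Delta_\sigma z\rangle|\le q_0+q_\sigma$. By (9), $|\hat\eta-\eta|\lesssim|\dot e|+\sigma^\beta$. Lemma 1 and (11) then give

$$
\int_0^T|\langle\hat\eta,\dot z\rangle|\lesssim K+\sigma^b\sqrt V. \tag{12}
$$

Similarly,

$$
|\langle\Delta_\sigma\eta,e\rangle|\le q_0+q_\sigma+\langle\eta(\cdot+\sigma),\Delta_\sigma z\rangle .
$$

The last term has integral $O(\sigma^2)$, by Lemma 1 with $a=-\sigma$. So (2), with $f=\eta$ and $\tau=\sigma$, gives

$$
\sup_{t\le T}\Big|\int_0^t\langle\eta,\dot e\rangle\Big|\lesssim K+\sigma^b\sqrt V. \tag{13}
$$

Now pair (9) with $\dot e=u-\dot z$:

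$$
|\dot e|_z^2+\langle\hat\eta,u\rangle=-\langle\delta,\dot e\rangle+\langle\hat\eta,\dot z\rangle+\langle\eta,\dot e\rangle+O(\sigma).
$$

Integration yields $V\lesssim K+\sigma^b\sqrt V$. Hence $V\lesssim K$, and the left sides of (12) and (13) are $O(K)$.

**Step 3: the main term.** Put $j=\langle g(z)\dot z,\dot e\rangle$. By (9),

$$
-\langle\delta,u\rangle=j+\langle\hat\eta,\dot z\rangle-\langle\delta,\dot e\rangle+O(\sigma).
$$

Everything after $j$ has $L^1$ norm $O(K)$. Moreover,

$$
2j=|u|^2_{z_k}-|\dot z|_z^2-|\dot e|_z^2+O(\sigma).
$$

The first term is constant on each step, and the second has bounded variation by Lemma 1. The primitive of $w-\alpha_k/2$ is $O(h^2)$ and vanishes at every $t_k$. It follows that

$$
\int_0^t(w-\alpha_k/2)\,j=O(h^2+hK)=O(hK).
$$

The remaining weight $\alpha_k/2$ is nonincreasing in time, so the second mean value theorem applies to it. Using $j=-\langle\phi+\eta,\dot e\rangle$ and (13), we obtain

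$$
P\lesssim hK+h\sup_{t\le T}\Big|\int_0^t\langle\phi,\dot e\rangle\Big| .
$$

By (2) and Proposition 1, for every $\tau\in(0,1]$,

$$
P\lesssim h\big(K+\tau^s\sqrt V+\sigma\tau^{s-1}\big). \tag{14}
$$

**Step 4: closing the estimate.** Take $\tau=\sigma^{1-b}$, and put $\Gamma=\tau^s\sigma^{-b}$ and $\vartheta=h\sigma^{-1/\theta}$. Then $\Gamma\ge1$ by (6), and $h\Gamma\sigma^{2b}=\vartheta\sigma^2$. Since $2b\le1$, (14) gives

$$
P+hV+hK\lesssim h\Gamma K\le\vartheta(\sigma^2+Q). \tag{15}
$$

To bound $Q$, write $u=\Delta_\sigma z/\sigma+(\dot z-S_\sigma\dot z)+\dot e$. Lemma 1, (11) and $|\Delta_\sigma\phi|\lesssim\sigma^\beta$ show that $\int_0^T|\langle\Delta_\sigma\phi,u\rangle|\lesssim K$.

Integrate (8) for $a=0$ and $a=\sigma$. We have $|e_\sigma|+q_\sigma\lesssim\sigma$, so the initial value and the omitted final interval contribute $O(\sigma^2)$. With (15), this gives

$$
Q\le C\sigma^2+C\vartheta(\sigma^2+Q).
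$$

If $\vartheta$ were smaller than a suitable constant, we would get $Q\lesssim\sigma^2$. Then (10), (15) and $h\le\vartheta\sigma$ would give $\sigma^2\le C\vartheta\sigma^2$, a contradiction. Hence $\vartheta\gtrsim1$, which means $\mathcal E\lesssim h^\theta$.

If the projection is inactive, (9) gives $V\lesssim\sigma^{2\beta}$ directly. Step 3 then holds with $\sigma+\sigma^{2\beta}$ in place of $K$. Take $\tau=\sigma^{1-\beta}$ in (14). By (6) and (10), $\sigma^2\lesssim h\sigma^{2-1/\theta^\circ}$, as required. ∎

### B. Matching Lower Bounds

We have $\theta=\theta^\circ$ unless $1/2<\beta<1$. The next theorem therefore shows that both parts of Theorem 1 are sharp for every $\beta$.

**Theorem 2.** *For each $\beta\in[0,1]$ there are $M$ and $c_0>0$ with the following property. For every large $N$, take $N$ steps of size $h=1/N$ and $R=|z|^2/2$. There are instances, depending on $N$ and satisfying Assumptions 1–3, such that:*

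*(a) the projection is inactive and $\mathcal E\ge c_0h^{\theta^\circ}$, with $n=m=1$ if $\beta\le1/3$ or $\beta=1$, and $n=m=2$ otherwise;*

*(b) if $1/2<\beta<1$, then $\mathcal E\ge c_0h^\theta$ with $n=m=4$.*

*Proof.* Fix a smooth, compactly supported $\chi$ with $|\chi|\le2$ and $\chi(\xi)=\xi$ on $[-1,1]$. Define $\Psi$ by $\Psi''=2|\chi''|$ and $\Psi(0)=\Psi'(0)=0$. The function

$$
\Lambda(\xi,\xi')=\chi(\xi)\chi(\xi')+\Psi(\xi)-\Psi(\xi')
$$

is convex-concave, has bounded first and second derivatives, and equals $\xi\xi'$ on $[-1,1]^2$.

**Example 1: a small rotation, for $\beta\le1/3$ or $\beta=1$.** We rescale the familiar outward spiral of descent-ascent on a bilinear game. Let $\mathcal X=\mathcal Y=[-1,1]$, $0<\ell\le1$, and

$$
L=\ell^{1+\beta}\Lambda(x/\ell,\gamma/\ell),\qquad z_0=(\ell/2,0).
$$

Assumption 1 holds by (3). In the disc of radius $\ell$ we have $L=\omega x\gamma$ with $\omega=\ell^{\beta-1}$. The flow keeps the radius $\ell/2$, whereas $|z_k|=(1+\omega^2h^2)^{k/2}\ell/2$ as long as the iterates stay in that disc.

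For $\beta\le1/3$ choose $\ell=h^{1/(2-2\beta)}$, so that $\omega^2h=1$. The iterates stay in the disc, and $\mathcal E\ge(\sqrt2-1)\ell/2$. For $\beta=1$ choose $\ell=1$, which gives $\mathcal E\ge h/4$.

**Common parameters.** Now let $1/3<\beta<1$, so that $s=2\beta/(1+\beta)\in(1/2,1)$. Fix a small constant $\kappa>0$. For a large frequency $\omega$ put

$$
v=\kappa\omega^{-s},\qquad r=v/\omega,\qquad\rho=\omega^{-2/(1+\beta)} .
$$

These satisfy

$$
v=\kappa\rho^\beta,\qquad v\rho\omega^2=\kappa,\qquad r\le\kappa\rho,\qquad\rho\omega\le1,\qquad v^2\omega\le1. \tag{16}
$$

In both remaining examples, one coordinate of each player serves as a clock. It follows $y(t)=(1-e^{-2t})/2$, the solution of $\dot y=c(y):=1-2y$ with $y(0)=0$.

**Example 2: a helix in a thin tube, for $1/3<\beta<1$.** Put $\ell=\kappa\omega^{-1/(1-\beta)}\le r$, and determine $\omega$ by $r\omega^2h=\ell/2$. Then $\omega^2h\le1/2$, and $\ell$ is a constant multiple of $h^{\theta^\circ}$.

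Fix a smooth function $\psi$ on $\mathbb R$ with $\psi(y(t))=t$ for $t\in[0,1]$. Put $U=r\cos(\omega\psi)$, $W=r\sin(\omega\psi)$ and $f(y)=y^2-y$. For $x=(y,\xi)$ and $\gamma=(y',\xi')$, with $\mathcal X=\mathcal Y=[-1,1]^2$, define

$$
\begin{aligned}
L={}&f(y)-f(y')+\omega\ell^2\Lambda\Big(\frac{\xi-U(y)}\ell,\frac{\xi'-W(y')}\ell\Big)-\omega U(y)W(y')\\
&+\big[\omega\rho W(y')\chi(\xi/\rho)+v\rho\Psi(\xi/\rho)\big]+\big[\omega\rho U(y)\chi(\xi'/\rho)-v\rho\Psi(\xi'/\rho)\big].
\end{aligned}
$$

We first check convexity in $x$. The first bracket is convex in $\xi$, because $|\omega W|\le v$. The $\Lambda$ term is a convex function of $\xi-U(y)$ with slope $O(\omega\ell)$, and $|U''|\lesssim v\omega$. Its Hessian is therefore bounded below by $-Cv\ell\omega^2\,dy^2$. The second bracket and the product $\omega UW$ depend on $x$ only through $y$, with second derivatives $O(v\rho\omega^2)$. By (16), all these defects are $O(\kappa)$, so $f''=2$ absorbs them. Concavity in $\gamma$ follows in the same way.

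Next we bound the gradients and Hessians. They are $O(\omega\ell)$ and $O(\omega)$ for the $\Lambda$ term, $O(v)$ and $O(v/\rho)$ for the brackets, and $O(1)$ for the rest. Since $\omega\ell^{1-\beta}\le1$ and $v\rho^{-\beta}\le1$, Assumption 1 follows from (3).

In the tube $|\xi-U(y)|<\ell$, $|\xi'-W(y')|<\ell$, the terms add up to

$$
L=f(y)-f(y')+\omega\xi\xi' .
$$

Start from $y=y'=0$ and $\xi+i\xi'=r$. The flow is $y=y'=y(t)$, $\xi+i\xi'=re^{i\omega t}$, which is the center line of the tube.

For this quadratic objective, the iterates have clock error $O(h)$ and satisfy $\xi_k+i\xi_k'=r(1+i\omega h)^k$. For $k\le N$,

$$
r\big|(1+i\omega h)^k-e^{i\omega hk}\big|\le\tfrac12r\omega^2h\,e^{1/4}<\ell/2 .
$$

The clock error moves the center by $O(vh)=O(\ell/\omega)$. So for large $N$ the iterates stay in the tube and are the iterates of $L$. Finally,

$$
\mathcal E\ge r\big((1+\omega^2h^2)^{N/2}-1\big)\ge\ell/4 .
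$$

This proves (a).

**Example 3: a twisted edge, for $1/2<\beta<1$.** Put

$$
\omega=h^{-1/(3-s)},\qquad\ell=r\omega^2h=\kappa\omega^{-2}=\kappa h^\theta .
$$

As $N\to\infty$, we have $h=o(\ell)$ and $\ell/r=\omega^2h\to0$.

Identify $\mathbb R^4$ with $\mathbb R\times\mathbb C\times\mathbb R$ and write $x=(y,\zeta,p)$. Let $\mathcal X=\mathcal Y$ be given by

$$
|y|\le1,\qquad|\zeta|\le\rho,\qquad\frac{y^2+|\zeta|^2}2+\frac{|\operatorname{Im}(\zeta e^{-i\omega y})|}{4\omega}\le p\le2 .
$$

This set is convex, because the Hessian of $\operatorname{Im}(\zeta e^{-i\omega y})$ has norm at most $\omega+\omega^2\rho\le2\omega$. Its lower boundary has an edge consisting of the points

$$
\Xi(y,a)=\big(y,\;ae^{i\omega y},\;\tfrac12(y^2+a^2)\big),\qquad a\in[-\rho,\rho].
$$

Differentiating the two active constraints shows that the normal cone at $\Xi(y,a)$ contains

$$
\lambda\,(y,\;ae^{i\omega y},\;-1)+\mu\,(-\omega a,\;ie^{i\omega y},\;0)\qquad\text{whenever }|\mu|\le\lambda/(4\omega). \tag{17}
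$$

*The objective.* Put

$$
\lambda(y)=1+yc(y),\qquad A(y)=r\big(i\omega c(y)+\lambda(y)\big)e^{i\omega y},
$$

and choose $f$ with $f'=-c-\lambda y-r^2(\lambda'-\omega^2c)$. For $|y|\le2$ we have $|A|\le C_1v$, $|A'|\lesssim v\omega$, $|A''|\lesssim v\omega^2$, and

$$
f''=1-2y+6y^2+O(v^2)\ge1/2 .
$$

Let the subscripts $1,2$ denote real and imaginary parts. For $\gamma=(y',\zeta',p')$ define

$$
\Theta(x,\gamma)=p+f(y)+\rho\sum_{j=1}^2\big[C_1v\Psi(\zeta_j/\rho)-A_j(y')\chi(\zeta_j/\rho)\big],\qquad L(x,\gamma)=\Theta(x,\gamma)-\Theta(\gamma,x).
$$

Each bracket is convex in $\zeta_j$. The term $\Theta(\gamma,x)$ depends on $x$ only through $y$, with second derivative $O(v\rho\omega^2)=O(\kappa)$. So $L$ is convex in $x$, and it is concave in $\gamma$ by antisymmetry. Assumption 1 follows from (3), as for the brackets of Example 2.

By antisymmetry, $F(x,x)=(\Phi(x),\Phi(x))$, where on $\mathcal X$

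$$
\Phi(y,\zeta,p)=\big(f'(y)+\langle A'(y),\zeta\rangle,\;-A(y),\;1\big).
$$

This field is monotone and $O(\omega)$-Lipschitz. Since $\langle A',e^{i\omega y}\rangle=r(\lambda'-\omega^2c)$,

$$
\Phi\big(\Xi(y,r+d)\big)=\big(-c-\lambda y+rd(\lambda'-\omega^2c),\;-A,\;1\big). \tag{18}
$$

*The flow.* Start both players at $\Xi(0,r)$. By (18), both follow $x(t)=\Xi(y(t),r)$, with the normal vector (17) given by $\lambda=\lambda(y(t))\in[1,9/8]$ and $\mu=0$.

*The iterates.* Both players follow $x_{k+1}=\Pi_{\mathcal X}(x_k-h\Phi(x_k))$, where $\Pi_{\mathcal X}$ is the Euclidean projection. We construct an approximate solution of this recursion that drifts outward along the edge. Let $d(t)$ solve

$$
\dot d+\lambda(y(t))\,d=\tfrac12\ell\,c(y(t))^2,\qquad d(0)=0 .
$$

Since $c(y(t))=e^{-2t}$, we have $0\le d\le\ell/2$, $|\dot d|+|\ddot d|\lesssim\ell$, and $d(1)\ge e^{-4}\ell/2$.

Write $y_k,c_k,\lambda_k,d_k$ for the values of these functions at time $kh$. Put $r_k=r+d_k$ and $\tilde x_k=\Xi(y_k,r_k)$. Let $\tilde\eta_k$ be the vector (17) at $\tilde x_{k+1}$ with $\lambda=\lambda_k$ and $\mu=-\omega c_kd_k$. It lies in the normal cone, because $|\mu|\le\kappa/(2\omega)$. Consider the residual

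$$
\epsilon_k=(\tilde x_{k+1}-\tilde x_k)/h+\Phi(\tilde x_k)+\tilde\eta_k .
$$

Its $p$ component is $O(h+r\ell)$. In its $y$ component the terms $\pm\omega^2c_kd_kr$ cancel, leaving

$$
\omega^2c_kd_kd_{k+1}+O(h+r\ell).
$$

Put $\varphi=\omega(y_{k+1}-y_k)=\omega hc_k(1+O(h))$. The $\zeta$ component, divided by $e^{i\omega y_{k+1}}$, equals

$$
\frac{d_{k+1}-d_k}h+r_k\frac{1-e^{-i\varphi}}h-r(i\omega c_k+\lambda_k)e^{-i\varphi}+\lambda_kr_{k+1}-i\omega c_kd_k .
$$

Since $\omega^2h\le1$, we may substitute

$$
\frac{1-e^{-i\varphi}}h=i\omega c_k+\tfrac12\omega^2hc_k^2+O(\omega h),\qquad e^{-i\varphi}=1-i\omega hc_k+O(h).
$$

The component becomes

$$
\dot d(kh)+\lambda_kd_k-\tfrac12\ell c_k^2+O(h+\omega^2h\ell)=o(\ell).
$$

Altogether, $|\epsilon_k|\le\kappa\ell/4+o(\ell)$, uniformly in $k$.

By construction, $\tilde x_{k+1}=\Pi_{\mathcal X}(\tilde x_k-h\Phi(\tilde x_k)+h\epsilon_k)$. Monotonicity of $\Phi$ and nonexpansiveness of the projection give

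$$
|x_{k+1}-\tilde x_{k+1}|\le(1+C\omega^2h^2)\,|x_k-\tilde x_k|+h|\epsilon_k| .
$$

As $\omega^2h\to0$, it follows that $|x_N-\tilde x_N|\le\kappa\ell/4+o(\ell)$. On the other hand, $|\tilde x_N-x(1)|\ge d(1)$. Taking $\kappa\le e^{-4}$ gives $\mathcal E\ge e^{-4}\ell/5$ for large $N$. This proves (b). ∎

**Remark 1.** Each example has a Lipschitz gradient, with a constant that may depend on $N$. Adding $\varepsilon(|x|^2-|\gamma|^2)$ therefore changes $\mathcal E$ continuously in $\varepsilon$. So the examples can be made strongly convex-concave, and the strictness hypothesis [1, Assumption 1] does not improve the order.

**Remark 2.** Example 3 borrows two ideas. The representation of a monotone operator on the diagonal of an antisymmetric saddle function is due to Krauss [16]. Turning a vector by repeated projections with little loss of length is also the mechanism of Hundal's example [17].

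For $\beta\le1/3$, which includes the nonsmooth class of [1], one objective already excludes every better exponent.

**Corollary 1.** *Let $\beta\le1/3$, $\mathcal X=\mathcal Y=[-1,1]$ and $R=|z|^2/2$. There is a single $L$ satisfying Assumption 1 such that, with $N$ steps of size $1/N$,*

$$
\limsup_{N\to\infty}\;N^{\theta'}\sup_{z_0}\mathcal E=\infty\qquad\text{for every }\theta'>\theta .
$$

*Proof.* Take $L(z)=\sum_j\varepsilon_j\ell_j^{1+\beta}\Lambda(z/\ell_j)$, with $\varepsilon_1=\ell_0=1$ and $\varepsilon_{j+1}=2^{-j}\varepsilon_j\ell_j$. Choose $\ell_j\le\min\{\ell_{j-1}/2,\varepsilon_j^{\,j}\}$ so that $N_j=\omega_j^2$ is an integer, where $\omega_j=\sum_{i\le j}\varepsilon_i\ell_i^{\beta-1}$. Assumption 1 holds because the weights are summable.

In the disc of radius $\ell_j$, the gradient of $L$ differs from that of $\omega_jx\gamma$ by $o(\ell_j)$. This changes the flow and the $N_j$ iterates of Example 1 by $o(\ell_j)$, so $\mathcal E\ge\ell_j/6$ for large $j$. Since $N_j\ge\ell_j^{2/j-1/\theta}$, we obtain $N_j^{\theta'}\ell_j\to\infty$. ∎

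### C. Unbiased Stochastic Gradients

Let $\tilde z_k$ be generated by (5) from $z_0$, with a random vector $G_k$ in place of $F_k$. Suppose that $|G_k|\le M$. Suppose also that, given the past, $G_k$ has mean in $F(\tilde z_k)$ and total variance at most $\nu^2\le1$.

**Corollary 2.** *Under these conditions and Assumptions 1–3,*

$$
\max_{k\le N}\big(\mathbb E|\tilde z_k-z(t_k)|^2\big)^{1/2}\le C\big(h^\theta+\nu\sqrt h\big).
$$

*For $M$ as in Theorem 2 and small $h=1/N$, this is the worst-case error up to a constant factor.*

*Proof.* Let $z_k$ be the exact iterates and put $D_k=\tilde z_k-z_k$. Subtract the two versions of (5), and linearize $\nabla R$ with the matrix $g(z_k)$. The linearization error is $O(\alpha_k(h+|D_k|))$. Pairing with $D_{k+1}$ and using monotonicity of the normal cone gives

$$
|D_{k+1}|_{z_k}\le\big|D_k-\alpha_kg(z_k)^{-1}(G_k-F_k)\big|_{z_k}+C\alpha_k(h+|D_k|).
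$$

By monotonicity of $F$, the conditional mean square of the first term on the right is at most

$$
|D_k|_{z_k}^2+C\alpha_kh\big(|D_k|^{2\beta}+\nu^2\big),
$$

where $|D_k|^0=1$. Young's inequality and (6) give $h|D_k|^{2\beta}\le|D_k|^2+h^{2\theta}$. Since $g(z_{k+1})\preceq(1+C\alpha_k)g(z_k)$,

$$
\mathbb E|D_{k+1}|^2_{z_{k+1}}\le(1+C\alpha_k)\,\mathbb E|D_k|^2_{z_k}+C\alpha_k\big(h^{2\theta}+h\nu^2\big).
$$

The discrete Gronwall inequality and Theorem 1 give the upper bound.

Theorem 2 shows that the term $h^\theta$ is needed. For the other term, take $L=0$ on $[-1,1]^2$, the Euclidean mirror map, $z_0=0$, and independent symmetric noise $\pm\nu$ in one coordinate. The root mean square error at time one is exactly $\nu\sqrt h$. ∎

## VI. Conclusion and Future Direction

We have determined the worst-case order at which saddle point mirror descent tracks its projected dynamical system, for Hölder gradients and mirror maps with Lipschitz Hessians. With exact gradients, the tracking statement of [1] holds with order $\theta$. No better order holds in the worst case, even with four variables per player. Order one requires a Lipschitz gradient, and constraints lower the order exactly when $1/2<\beta<1$.

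Two questions remain open. We do not know the smallest dimensions in which the orders for $1/3<\beta<1$ are attained. In that range our examples also depend on the step size, and we have not constructed a single problem as in Corollary 1.
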